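# Tight worst-case bounds on the number of rescaled features that preserve cell-to-cell distances in rank $k$

Claude

*Autonomous unpublished manuscript*

## Summary

Column subset selection for single-cell RNA sequencing (scRNA-Seq) is supported by spectral bounds, which imply that Euclidean distances between cells in the rank-$k$ approximation of the data are preserved. We determine how far the number of selected features can be lowered when only these distances are required and the features may be rescaled. For $n\ge k$ cells and relative error $\epsilon\le 1/2$, the worst-case number is, up to absolute constants,
$$\min\Big\{k^2,\ \frac{k}{\epsilon^2},\ \frac{k}{\epsilon}\sqrt{\log\frac{2n}{k}}\Big\}.$$
The lower bound comes from explicit non-negative matrices and applies to every selection rule. The last term can be polynomially smaller than the best possible count for a spectral bound. If a fixed positive fraction $\delta\le1/100$ of the pairs may be distorted, the number is $\min\{k^2,k/\epsilon,n+1/\epsilon^2\}$, up to constants depending on $\delta$. We also find the optimal dependence on $\delta$ when the number of cells is unrestricted.

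*Key words:* Column subset selection; Discrepancy; Leverage scores; Lower bounds; scRNA-Seq.

## 1. Introduction

An scRNA-Seq experiment measures thousands of features in each cell, but many clustering and trajectory methods use the measurements only through distances between cells. Selecting a subset of the features shrinks the data while keeping every coordinate tied to a gene. This note asks how small the subset can be before the distances must change.

Let $\mathbf A$ have $n$ rows (cells) and $d$ columns (features). Let $\mathbf A_k$ be its rank-$k$ singular value approximation, with left singular vectors $\mathbf U_k$. McCurdy, Ntranos and Pachter (2017) study column submatrices $\mathbf C$ that satisfy the Loewner bound,
$$(1-\epsilon)\mathbf A_k\mathbf A_k^T\preceq \mathbf U_k\mathbf U_k^T\mathbf C\mathbf C^T\mathbf U_k\mathbf U_k^T\preceq(1+\epsilon)\mathbf A_k\mathbf A_k^T. \tag{1.1}$$
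They prove it for the deterministic column subset selection (DCSS) algorithm of Papailiopoulos, Kyrillidis and Boutsidis (2014), whose column count depends on the decay of the leverage scores. They also prove it for a random sample of order $k\epsilon^{-2}\log (2k)$ rescaled columns. As they observe (their Eqn. 6.20), a Loewner bound controls the Euclidean distance between every two rows.

The worst-case cost of Bound 1.1 is known. Order $\min\{k^2,k/\epsilon^2\}$ rescaled columns suffice, by Carathéodory's theorem and Batson, Spielman and Srivastava (2012), and Bartel (2026) proves a matching lower bound. A further saving must therefore use the fact that $n$ cells determine only finitely many distances.

For arbitrary linear combinations of features, this fact gives dimension $O(\epsilon^{-2}\log n)$ (Johnson and Lindenstrauss, 1984). For selection, Newman and Rabinovich (2010) approximate any $n$-point $\ell_1$ metric with $O(n/\epsilon^2)$ cuts. The closest earlier work concerns graphs. Chu *et al.* (2018) show that $k\,\mathrm{polylog}(k)/\epsilon$ reweighted edges of a $k$-vertex graph preserve a fixed value of the Laplacian quadratic form with high probability. For unweighted graphs, Lau, Wang and Zhou (2024) preserve $N$ prescribed values with $O(k\epsilon^{-1}\log^3k\,\sqrt{\log(2+N/k)})$ edges.

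We treat arbitrary matrices of rank $k$, with particular interest in the single-cell setting $n\gg k$. We construct matrices on which a factor $\sqrt{\log(2n/k)}$ is unavoidable until the cost of Bound 1.1 is reached, and we prove that they are the worst case up to a constant. Since clustering is usually judged by an error rate, we also treat the case where a small fraction of the distances may be distorted.

## 2. Methods

A *selection* is a weight vector $\mathbf w\in[0,\infty)^d$, and its *size* is its number of non-zero entries. The matrix $\mathbf C$ consists of the columns $\sqrt{w_i}\,\mathbf a_i$ with $w_i>0$. DCSS and thresholding by count, variance or dispersion use weights in $\{0,1\}$. Random sampling uses general weights.

Because $\mathbf U_k\mathbf U_k^T\mathbf A=\mathbf A_k$, the matrix $\mathbf U_k\mathbf U_k^T\mathbf C$ is the same selection applied to $\mathbf A_k$. We therefore work with a matrix $\mathbf X$ of rank at most $k$, with rows $\mathbf x_1,\dots,\mathbf x_n$. Write $\|\mathbf z\|_{\mathbf w}^2=\sum_iw_iz(i)^2$. An ordered pair of cells $(a,b)$ is *preserved* if,
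$$(1-\epsilon)\|\mathbf x_a-\mathbf x_b\|^2\le\|\mathbf x_a-\mathbf x_b\|_{\mathbf w}^2\le(1+\epsilon)\|\mathbf x_a-\mathbf x_b\|^2, \tag{2.2}$$
and is *distorted* otherwise.

Let $M_\delta(n,k,\epsilon)$ be the least $m$ such that every $\mathbf X$ with $n$ rows, any number of columns, and rank at most $k$ has a selection of size at most $m$ that distorts at most $\delta n^2$ ordered pairs. Throughout,
$$n\ge2,\qquad 1\le k\le n,\qquad 0<\epsilon\le\tfrac12. \tag{2.3}$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

### 2.1 *The selection algorithm*

The upper bounds use the repeated partial coloring scheme that Reis and Rothvoss (2020) developed for spectral sparsification. The absolute constant $\alpha$ is specified in Sec. 5.1.

**Algorithm 1.** *The inputs are $\mathbf X$ and a target size $m_*$.*

1. *Set every weight to one.*
2. *Let $m$ be the number of non-zero weights. If $m\le m_*$, stop.*
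3. *Form the $n\times m$ matrix of the surviving columns, with column $i$ multiplied by $\sqrt{w_i}$.*
4. *Apply Lemma 5.4 to this matrix to obtain $\mathbf y\in[-1,1]^m$ with at least $\alpha m/2$ entries equal to $-1$.*
5. *Multiply each surviving weight $w_i$ by $1+y_i$, and return to step 2.*

The work lies in step 4. As in DCSS, columns with large leverage scores are left untouched. Among the others, the weight changes are balanced so that their effects on distances nearly cancel.

### 2.2 *New bounds for distance-preserving selection*

**Theorem 2.1** Under Eqn. 2.3, the number of features needed to preserve all pairs is,
$$M_0(n,k,\epsilon)\asymp\min\Big\{k^2,\ \frac k{\epsilon^2},\ \frac k\epsilon\sqrt{\log\frac{2n}k}\Big\}. \tag{2.4}$$

**Theorem 2.2** Assume Eqn. 2.3 and $0<\delta\le1/100$. Then,
$$\min\Big\{k^2,\frac k\epsilon,\,n+\frac1{\epsilon^2}\Big\}\lesssim M_\delta(n,k,\epsilon)\lesssim\min\Big\{k^2,\frac k\epsilon\sqrt{\log\frac1\delta},\,n+\frac1{\delta^2\epsilon^2}\Big\}. \tag{2.5}$$
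The two sides have the same order for fixed $\delta$. When the number of cells is unrestricted,
$$\sup_n M_\delta(n,k,\epsilon)\asymp\min\Big\{k^2,\ \frac k{\epsilon^2},\ \frac k\epsilon\sqrt{\log\frac1\delta}\Big\}. \tag{2.6}$$

All three lower bounds hold for matrices with non-negative entries. They are proved in Sec. 5.2, and the upper bounds in Secs. 5.3 and 5.4.

A toy matrix shows the source of the lower bounds,
$$\mathbf X=\begin{pmatrix}2&2&1&1\\0&0&1&1\\2&1&2&1\end{pmatrix}.$$
The third cell has squared distances 2 and 6 from the other two. If the first feature is discarded, both become $w_2+w_3$. For $\epsilon<1/2$, no reweighting repairs the loss. Our construction packs many such comparisons into a small rank, with each comparison testing $t$ features at once. This strengthens a comparison by a factor $\sqrt t$ and multiplies the number of cells by at most $4^t$.

## 3. Results

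### 3.1 *All pairs of cells*

By Theorem 2.1, preserving all distances has the same worst-case order of cost as Bound 1.1 exactly when,
$$\log(2n/k)\gtrsim\min\{\epsilon^2k^2,\epsilon^{-2}\}.$$
For $\epsilon=k^{-1/2}$, this takes a number of cells exponential in $k$. With polynomially many cells, the saving is a factor of order at least $\sqrt{k/\log k}$.

The smaller selection keeps the usual guarantees for distance-based clustering of $\mathbf A_k$. The sum of squares within a cluster $J$ is $\sum_{a,b\in J}\|\mathbf x_a-\mathbf x_b\|^2/(2|J|)$. Hence the cost of every partition, into any number of clusters, is preserved within $1\pm\epsilon$. Shortest-path lengths in any fixed neighbor graph with Euclidean edge lengths are preserved within $\sqrt{1\pm\epsilon}$.

### 3.2 *Most pairs of cells*

Giving up one percent of the pairs has two effects. The logarithm disappears, so order $k/\epsilon$ features suffice for any number of cells. In addition, order $n+1/\epsilon^2$ features suffice at any rank, so that the costs of size and accuracy add. Table 1 gives parameters at which the four guarantees have different orders.

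Table 1: Order of the number of rescaled features for $n=\lceil k^{5/4}\rceil$ and $\epsilon=k^{-1/2}$.

| Guarantee | Features | Status |
|---|---|---|
| Bound 1.1, random sampling | $k^2\log k$ | Sufficient (McCurdy *et al.*, 2017) |
| Bound 1.1, best selection | $k^2$ | Tight (Batson *et al.*, 2012; Bartel, 2026) |
| All pairs | $k^{3/2}\sqrt{\log k}$ | Tight (Theorem 2.1) |
| 99% of pairs | $k^{5/4}$ | Tight (Theorem 2.2) |

## 4. Discussion

Theorem 2.1 gives the limit to which the distance guarantee of McCurdy, Ntranos and Pachter (2017) can be improved in the worst case. No choice of scores, weights or algorithm can do better by more than a constant factor. Rescaling is essential to the upper bounds: the two cells $(0,\dots,0)$ and $(1,\dots,1)$ already require $(1-\epsilon)d$ features of weight one.

Matrices with rapidly decaying leverage scores may need far fewer features than the worst case. Our constants are not optimized, and we make no claim of practical savings at the small ranks used in the case studies of that paper. The theorems concern Euclidean distances after rank-$k$ projection, and do not cover its Jensen-Shannon workflow. We have not determined the joint dependence on $n$ and $\delta$ when both vary.

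## 5. Appendix

### 5.1 *Brief review of sparsification and Gaussian measure*

The entrywise product of two vectors is $\mathbf z\circ\mathbf z'$. For a subspace $H\subseteq\mathbb R^m$, let $\mathbf P_H$ be the orthogonal projection onto $H$ and $\gamma_H$ the standard Gaussian measure on $H$. If $\mathbf y\sim\gamma_H$, then $\langle\mathbf y,\boldsymbol\xi\rangle$ is centered normal with standard deviation $\|\mathbf P_H\boldsymbol\xi\|$. A standard normal $Z$ satisfies $\Pr(|Z|>\lambda)\le e^{-\lambda^2/2}$ and $\mathbb E e^{Z^2/4}=\sqrt2$.

*Spectral sparsification* (Batson, Spielman and Srivastava, 2012). Every subspace of $\mathbb R^d$ of dimension at most $k$ has a selection of size $\lesssim k/\epsilon^2$ with $(1-\epsilon)\|\mathbf z\|^2\le\|\mathbf z\|_{\mathbf w}^2\le(1+\epsilon)\|\mathbf z\|^2$ on the subspace. Carathéodory's theorem, applied in the space of quadratic forms, gives equality with size at most $k(k+1)/2$. Thus for every $\delta\ge0$,
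$$M_\delta(n,k,\epsilon)\lesssim\min\{k^2,k/\epsilon^2\}. \tag{5.7}$$

*Šidák's inequality* (Šidák, 1967). For centered jointly normal $Z_1,\dots,Z_N$ and $\lambda>0$, $\Pr(\max_j|Z_j|\le\lambda)\ge\prod_j\Pr(|Z_j|\le\lambda)$.

*Partial coloring* (Rothvoss, 2017). There is an absolute constant $\alpha\in(0,1)$ with the following property. Let $m\ge1/\alpha$, let $H\subseteq\mathbb R^m$ have codimension at most $\alpha m$, and let $K\subseteq H$ be closed, convex and symmetric about the origin, with $\gamma_H(K)\ge e^{-\alpha m}$. Then some $\mathbf y\in K\cap[-1,1]^m$ has at least $\alpha m$ entries in $\{-1,1\}$.

Replacing $\mathbf y$ by $-\mathbf y$ if necessary, at least $\alpha m/2$ entries equal $-1$. The measure condition holds whenever $\gamma_H(K)\ge1/2$.

### 5.2 *Proof of the lower bounds*

Call a vector $\mathbf z$ distorted if $\|\mathbf z\|_{\mathbf w}^2$ lies outside $[(1-\epsilon)\|\mathbf z\|^2,(1+\epsilon)\|\mathbf z\|^2]$.

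*The construction.* Let $t,r,g$ be positive integers such that $2t$ divides $r$ and $\sqrt t>\epsilon r$. The features are the $gr^2$ edges of $g$ disjoint copies of the complete bipartite graph $K_{r,r}$. Let $\boldsymbol\chi_v$ be the indicator vector of the edges at vertex $v$. In each copy, partition the right vertices into *windows* of size $2t$. For each left vertex $v$ and each $t$-element subset $Y$ of a window, put,
$$\mathbf p_v=\sqrt t\,\boldsymbol\chi_v,\qquad\mathbf q_Y=\sum_{v'\in Y}\boldsymbol\chi_{v'}.$$
A *slot* is a left vertex together with a window in the same copy. There are $gr^2/(2t)$ slots, and they partition the edges into sets of size $2t$.

The rows built below from these vectors lie in the span of the $\boldsymbol\chi_v$. This span has dimension at most $2gr$ and contains the all-ones vector. Adding $\sqrt t$ to every entry therefore makes each matrix non-negative without changing its distances or this rank bound.

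**Lemma 5.1** For any selection of size at most $gr^2/4$, at least half of the slots have the following property. If $v$ is the left vertex of the slot, then for some $t$-element subset $Y$ of its window, one of $\mathbf p_v+\mathbf q_Y$ and $\mathbf p_v-\mathbf q_Y$ is distorted.

*Proof.* At most $gr^2/(4t)$ slots contain more than $t$ selected edges. In any other slot, choose $Y$ so that no edge from $v$ to $Y$ is selected. These are the only edges on which both $\mathbf p_v$ and $\mathbf q_Y$ are non-zero, so $\|\mathbf p_v+\mathbf q_Y\|_{\mathbf w}=\|\mathbf p_v-\mathbf q_Y\|_{\mathbf w}$. On the other hand,
$$\|\mathbf p_v\pm\mathbf q_Y\|^2=2rt(1\pm\kappa),\qquad\kappa=\sqrt t/r>\epsilon.$$
If neither vector were distorted, then $(1-\epsilon)(1+\kappa)\le(1+\epsilon)(1-\kappa)$, which says $\kappa\le\epsilon$. ∎

*Choice of parameters.* Suppose that $L\ge1$ and,
$$8\le\beta\le\min\{k,\ \epsilon^{-2},\ \sqrt L/\epsilon\}. \tag{5.8}$$
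Take $t=\lfloor\min\{L,\beta/8\}\rfloor$, let $r$ be the largest multiple of $2t$ not exceeding $\beta/4$, and let $g=\lfloor k/(4r)\rfloor$. We repeatedly use $\lfloor x\rfloor>x/2$ for $x\ge1$. Both $L$ and $\beta$ are at least $\epsilon^2\beta^2$, so $t>\epsilon^2\beta^2/16\ge\epsilon^2r^2$, as the construction requires. Moreover,
$$t\le L,\qquad\frac\beta8<r\le\frac\beta4,\qquad gr\le\frac k4,\qquad\frac{gr^2}4>\frac{k\beta}{256}. \tag{5.9}$$

*Anchored matrices.* Given a list of $T\le n/2$ vectors, form the $n$-row matrix with $\lfloor n/(2T)\rfloor$ copies of each vector and all other rows zero. At least $n/2$ rows are zero. If a fraction $\varphi>0$ of the list is distorted, the number of distorted ordered pairs exceeds,
$$2\cdot\frac n2\cdot\varphi T\cdot\frac n{4T}=\frac{\varphi n^2}4. \tag{5.10}$$

First take the list of $T=\min\{k,\lfloor n/2\rfloor\}\ge k/3$ standard basis vectors. A selection of size at most $T/2$ distorts at least half of them. Hence $M_\delta>k/6$ for $0\le\delta\le1/100$. Each bound below has the form $M_\delta\gtrsim k\beta$, or $M_\delta\gtrsim\beta^2$ with $\beta\le k$. It therefore already holds if $\beta<8$, and we assume $\beta\ge8$.

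*Bound 2.4.* Take $L=\log_4(4n/k)$, and let $\beta$ be the minimum in Eqn. 5.8. Use as rows all vectors $\mathbf p_v$, $-\mathbf p_v$ and $\mathbf q_Y$. Their number is,
$$g\Big(2r+\frac r{2t}\binom{2t}t\Big)\le gr\,4^t\le n.$$
Fill the remaining rows with zeros. By Lemma 5.1, every selection of size at most $gr^2/4$ distorts a pair. Eqn. 5.9 gives $M_0>k\beta/256$, which is the lower bound in Bound 2.4.

*Bound 2.6.* Take $L=\log_4(1/(8\delta))$, so that $L\ge1$ and $L\gtrsim\log(1/\delta)$. Again let $\beta$ be the minimum in Eqn. 5.8. For each slot, list its $2\binom{2t}t\le4^t$ vectors $\mathbf p_v\pm\mathbf q_Y$. Form the anchored matrix, with $n$ sufficiently large. By Lemma 5.1, a selection of size at most $gr^2/4$ distorts a fraction at least $4^{-t}/2$ of the list. By Eqn. 5.10, it distorts more than $4^{-t}n^2/8\ge\delta n^2$ pairs. Thus $\sup_nM_\delta>k\beta/256$.

*Bound 2.5.* Take $L=1$, so that $t=1$. We use two matrices.

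First let $\beta=\min\{k,1/\epsilon,n/k\}$. The list in the preceding paragraph now has $T=2gr^2\le k\beta/8\le n/2$ members, so the anchored matrix exists for the given $n$. A selection of size at most $gr^2/4$ distorts more than $n^2/32$ pairs. Hence $M_\delta\gtrsim k\beta=\min\{k^2,k/\epsilon,n\}$.

Next let $\beta=\min\{k,1/\epsilon\}$. Choose $r$ as before, but use only one copy of $K_{r,r}$. Repeat each of the $3r$ vectors $\pm\mathbf p_v,\mathbf q_Y$ exactly $\lfloor n/(3r)\rfloor>n/(6r)$ times, and fill with zero rows. By Lemma 5.1, a selection of size at most $r^2/4$ distorts at least $r^2/4$ unordered pairs of these vectors. This gives more than $n^2/72$ distorted ordered pairs of cells. Hence $M_\delta>r^2/4\gtrsim\min\{k^2,\epsilon^{-2}\}$.

The sum of these two minima is at least $\min\{k^2,k/\epsilon,n+\epsilon^{-2}\}$, which completes the lower bounds. ∎

### 5.3 *Two lemmas for the upper bounds*

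The first lemma makes entrywise products small by removing a few coordinates and a few singular directions. Restricting a coloring to directions with small eigenvalues is an established device; see Lau, Wang and Zhou (2024).

For a finite family $\mathcal F$ of vectors and $\mathbf z$ in its span, define the norm,
$$|\mathbf z|_{\mathcal F}=\min\Big\{\|\mathbf c\|:\mathbf z=\sum_{\mathbf f\in\mathcal F}c_{\mathbf f}\mathbf f\Big\}.$$

**Lemma 5.2** Let $T,h>0$, and let $\mathcal F$ be a finite family in $\mathbb R^m$ with $\sum_{\mathbf f}\|\mathbf f\|^2\le T$. Put $\tau_i=\sum_{\mathbf f}f(i)^2$. Let $H_1(\mathcal F)$ consist of the vectors that vanish wherever $\tau_i>T/h$. Then $H_1(\mathcal F)$ has codimension at most $h$, and every subspace $H\subseteq H_1(\mathcal F)$ satisfies,
$$\sum_{\mathbf f,\mathbf f'\in\mathcal F}\|\mathbf P_H(\mathbf f\circ\mathbf f')\|^2\le T^2/h. \tag{5.11}$$
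There is also a subspace $H_2(\mathcal F)$ of codimension at most $2h$ such that, for every subspace $H\subseteq H_2(\mathcal F)$ and all $\mathbf z,\mathbf z'$ in the span of $\mathcal F$,
$$\|\mathbf P_H(\mathbf z\circ\mathbf z')\|\le(T/h)\,|\mathbf z|_{\mathcal F}\,|\mathbf z'|_{\mathcal F}. \tag{5.12}$$

When $\mathcal F$ is an orthonormal basis of the row space, the $\tau_i$ are the leverage scores.

*Proof.* Since $\sum_i\tau_i\le T$, at most $h$ coordinates have $\tau_i>T/h$. Let $\mathbf Q$ have columns $\mathbf P_{H_1}(\mathbf f\circ\mathbf f')$, indexed by ordered pairs. Then,
$$\|\mathbf Q\|_F^2=\sum_{i:\,\tau_i\le T/h}\tau_i^2\le T^2/h,$$
which gives Eqn. 5.11. It also shows that at most $h$ singular values of $\mathbf Q$ exceed $T/h$. Let $H_2$ be the part of $H_1$ orthogonal to their left singular vectors. For $H\subseteq H_2$ we have $\|\mathbf P_H\mathbf Q\|_2\le T/h$. If $\mathbf z,\mathbf z'$ have coefficient vectors $\mathbf c,\mathbf c'$, then $\mathbf P_H(\mathbf z\circ\mathbf z')=\mathbf P_H\mathbf Q(\mathbf c\otimes\mathbf c')$. This gives Eqn. 5.12. ∎

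The second lemma is the sampling argument behind the landmark hierarchy of Thorup and Zwick (2005), which we adapt below. The use of one landmark set to handle most pairs follows Kleinberg, Slivkins and Wexler (2009). Say that a set $S$ of cells *covers* $(a,b)$ if $\|\mathbf x_a-\mathbf x_c\|\le\|\mathbf x_a-\mathbf x_b\|$ for some $c\in S$.

**Lemma 5.3** For each integer $0\le s\le n$, some set of $s$ cells leaves at most $n(n-s)/(s+1)$ ordered pairs uncovered.

*Proof.* Choose $S$ uniformly at random. For fixed $a$, order the cells by distance from $a$. If $(a,b)$ is uncovered, then $b$ precedes every member of $S$. The expected number of cells that do so is $(n-s)/(s+1)$. Sum over $a$. ∎

### 5.4 *Proof of the upper bounds*

We first analyze one round of Algorithm 1. Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^m$ now be the rows of the matrix in step 3. Pairs at distance zero remain so, and we omit them. For any other pair, put,
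$$\rho=\|\mathbf x_a-\mathbf x_b\|,\qquad\mathbf u=(\mathbf x_a-\mathbf x_b)/\rho,\qquad\Delta_{\mathbf y}(a,b)=\langle\mathbf y,\mathbf u\circ\mathbf u\rangle.$$
Step 5 multiplies the squared distance of the pair by $1+\Delta_{\mathbf y}(a,b)$.

**Lemma 5.4** Suppose the rows span a space of dimension at most $k\le n$, that $m\ge k/\alpha$, and that $0<\eta\le1/2$. For each statement below, there is a $\mathbf y\in[-1,1]^m$ that satisfies it and has at least $\alpha m/2$ entries equal to $-1$.

(i) $|\Delta_{\mathbf y}|\lesssim(k/m)\sqrt{\log(2n/k)}$ for all pairs.

(ii) $|\Delta_{\mathbf y}|\lesssim(k/m)\sqrt{\log(1/\eta)}$ for all but $\eta n^2$ pairs.

(iii) If $m\ge4n/\alpha$, then $|\Delta_{\mathbf y}|\lesssim1/(\eta\sqrt m)$ for all but $\eta n^2$ pairs.

Throughout the proof, Lemma 5.2 is applied with $h=\alpha m/4$. For a splitting $\mathbf u=\mathbf u'+\mathbf u''$, we use the identity,
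$$\mathbf u\circ\mathbf u=\mathbf u'\circ\mathbf u'+\mathbf u''\circ(\mathbf u+\mathbf u'). \tag{5.13}$$

*Proof of (i).* Let $S_0$ contain all cells. For $l\ge1$, Lemma 5.3 gives a set $S_l$ of $\lfloor k32^{-l}\rfloor$ cells that leaves at most $32^ln^2/k$ pairs uncovered. These sets are empty for large $l$.

Let $E_0$ be the row space. For $l\ge1$, let $E_l$ be the span of the rows indexed by $S_l\cup S_{l+1}$, so that $\dim E_l\le2k32^{-l}$. Define two families of vectors.

- The family $\mathcal F$ contains, for each $l\ge0$, an orthonormal basis of $E_l$ multiplied by $4^l$. Its total squared length is at most $k+2k\sum_{l\ge1}2^{-l}=3k$. For $\mathbf z\in E_l$ we have $|\mathbf z|_{\mathcal F}\le4^{-l}\|\mathbf z\|$.
- Whenever $S_{l+1}$ is non-empty, assign to each $c\in S_l$ a nearest cell $c'\in S_{l+1}$. If $\mathbf x_c-\mathbf x_{c'}\ne\mathbf 0$, rescale this vector to length $4^l$ and place it in $\mathcal Z$. The total squared length of $\mathcal Z$ is at most $n+k\sum_{l\ge1}2^{-l}\le2n$. Each such vector lies in the corresponding $E_l$, so $|\mathbf z|_{\mathcal F}\le1$ for all $\mathbf z\in\mathcal Z$.

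The *level* of $(a,b)$ is the largest $j\ge0$ such that all of $S_1,\dots,S_j$ cover it. A pair of level $j$ is not covered by $S_{j+1}$, so there are at most $32^{j+1}n^2/k$ such pairs.

Fix a pair of level $j$. Both of its cells are within $2\rho$ of each of $S_1,\dots,S_j$. Starting from $c_0\in\{a,b\}$, follow the assignments to obtain $c_1\in S_1,\dots,c_j\in S_j$. Put $e_l=\|\mathbf x_{c_0}-\mathbf x_{c_l}\|$. The step from $c_l$ to $c_{l+1}$ has length at most $e_l+2\rho$, so $e_{l+1}\le2e_l+2\rho$. By induction,
$$e_l+2\rho\le2^{l+1}\rho. \tag{5.14}$$

Let $a_j,b_j$ be the ends of the two chains. Set $\mathbf u''=(\mathbf x_{a_j}-\mathbf x_{b_j})/\rho$ and $\mathbf u'=\mathbf u-\mathbf u''$. Telescoping along the chains writes $\mathbf u'$ as a combination of members of $\mathcal Z$. By Eqn. 5.14, the absolute values of its coefficients sum to at most $2\sum_{l\ge0}2^{l+1}4^{-l}=8$. Also $\mathbf u''\in E_j$ and $\|\mathbf u''\|\le2^{j+2}$. Since $|\mathbf u|_{\mathcal F}\le1$,
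$$|\mathbf u''|_{\mathcal F}\le4\cdot2^{-j},\qquad|\mathbf u+\mathbf u'|_{\mathcal F}\le9. \tag{5.15}$$

Let $H=H_2(\mathcal F)\cap H_1(\mathcal Z)$, which has codimension at most $3h$, and let $\sigma=3k/h$. We use two kinds of test vectors $\boldsymbol\xi$:

- $\mathbf z\circ\mathbf z'$, for $\mathbf z,\mathbf z'\in\mathcal Z$;
- $\mathbf u''\circ(\mathbf u+\mathbf u')/36$, for each pair of cells.

Write $\nu_{\boldsymbol\xi}=\|\mathbf P_H\boldsymbol\xi\|^2/\sigma^2$. For the first kind, Eqn. 5.12 gives $\nu_{\boldsymbol\xi}\le1$, and Eqn. 5.11 gives $\sum\nu_{\boldsymbol\xi}\le4n^2/(h\sigma^2)\le mn^2/k^2$. For the second kind, Eqns. 5.12 and 5.15 give $\nu_{\boldsymbol\xi}\le4^{-j}$ at level $j$. As $k\le m$,
$$\sum_{\boldsymbol\xi}\nu_{\boldsymbol\xi}^3\le\frac{mn^2}{k^2}+\sum_{j\ge0}\frac{32^{j+1}n^2}{k}\,64^{-j}\le\frac{65\,mn^2}{k^2}. \tag{5.16}$$

Let $\Lambda=\ln(130n^2/(\alpha k^2))\ge3$, and define,
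$$K=\{\mathbf y\in H:|\langle\mathbf y,\boldsymbol\xi\rangle|\le\sigma\sqrt{2\Lambda}\text{ for every test vector }\boldsymbol\xi\}.$$
A test with $\nu=0$ never fails. A test with $0<\nu\le1$ fails under $\gamma_H$ with probability at most $e^{-\Lambda/\nu}\le\nu^3e^{-\Lambda}$, because $\Lambda(1/\nu-1)\ge3\ln(1/\nu)$. Šidák's inequality, the bound $1-x\ge e^{-2x}$ on $[0,1/2]$, and Eqn. 5.16 give,
$$\gamma_H(K)\ge\exp\Big(-2e^{-\Lambda}\sum_{\boldsymbol\xi}\nu_{\boldsymbol\xi}^3\Big)\ge e^{-\alpha m}.$$
Partial coloring supplies $\mathbf y\in K$. By Eqn. 5.13, every pair satisfies $|\Delta_{\mathbf y}|\le(8^2+36)\sigma\sqrt{2\Lambda}$, which proves (i).

*Proof of (ii).* Let $\mathcal F$ be an orthonormal basis of the row space, $H=H_2(\mathcal F)$ and $\sigma=k/h$. By Eqn. 5.12, each $\Delta_{\mathbf y}(a,b)$ has standard deviation at most $\sigma$ under $\gamma_H$. By Markov's inequality, the symmetric convex set,
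$$K=\Big\{\mathbf y\in H:\sum_{(a,b)}\exp\big(\Delta_{\mathbf y}(a,b)^2/(4\sigma^2)\big)\le3n^2\Big\},$$
has measure at least $1-\sqrt2/3>1/2$. Partial coloring supplies $\mathbf y\in K$. At most $\eta n^2$ pairs then have $|\Delta_{\mathbf y}|>2\sigma\sqrt{\ln(3/\eta)}$.

*Proof of (iii).* By Lemma 5.3, a set $S$ of $s=\min\{n,\lceil2/\eta\rceil\}$ cells covers all but $\eta n^2/2$ pairs. Let $\pi(a)$ be a member of $S$ nearest to $a$. Let $\mathbf z_a$ be the unit vector along $\mathbf x_a-\mathbf x_{\pi(a)}$, or zero if that difference vanishes.

Let $\mathcal Z=(\mathbf z_a)_a$, and let $\mathcal F$ be an orthonormal basis of the span of the rows indexed by $S$. Apply Lemma 5.2 to these families with $T=n$ and $T=s$, respectively. Let $H$ be the part of $H_1(\mathcal Z)\cap H_1(\mathcal F)$ orthogonal to every $\mathbf z_a\circ\mathbf z_a$. Its codimension is at most $2h+n\le3h$.

For a covered pair, put $\mathbf u''=(\mathbf x_{\pi(a)}-\mathbf x_{\pi(b)})/\rho$. Then $\mathbf u'=\mathbf u-\mathbf u''=\lambda\mathbf z_a-\mu\mathbf z_b$ with $0\le\lambda\le1$ and $0\le\mu\le2$. Both $\|\mathbf u''\|$ and $\|\mathbf u+\mathbf u'\|$ are at most 4. On every coordinate not removed by $H_1(\mathcal F)$, the Cauchy-Schwarz inequality gives $|u''(i)|\le4\sqrt{s/h}$. Eqn. 5.13 now yields,
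$$\|\mathbf P_H(\mathbf u\circ\mathbf u)\|\le4\|\mathbf P_H(\mathbf z_a\circ\mathbf z_b)\|+16\sqrt{s/h}.$$
By Eqn. 5.11 and the triangle inequality, the squares of the left side sum over covered pairs to at most $400n^2s/h$. By Markov's inequality, the symmetric convex set,
$$K=\Big\{\mathbf y\in H:\sum_{(a,b)\text{ covered}}\Delta_{\mathbf y}(a,b)^2\le800n^2s/h\Big\},$$
has measure at least $1/2$. Partial coloring supplies $\mathbf y\in K$. At most $\eta n^2/2$ covered pairs have $|\Delta_{\mathbf y}|>40\sqrt{s/(h\eta)}$. Since $s\le3/\eta$, this proves (iii). ∎

*Summing over rounds.* Rescaling and deleting columns never increases the rank. Each round of Algorithm 1 starts with $m>m_*$ and reduces $m$ to at most $(1-\alpha/2)m$. For each round put $\theta=(m_*/m)^{1/4}$. The sum of $\theta$ over all rounds is at most the absolute constant,
$$G=\big(1-(1-\alpha/2)^{1/4}\big)^{-1}.$$

Use the same part of Lemma 5.4 in every round. In parts (ii) and (iii), take $\eta=\delta\theta/G$, so that at most $\delta n^2$ pairs are ever exceptional. In part (i), no pair is exceptional. Every pair that is never exceptional satisfies $|\Delta_{\mathbf y}|\lesssim\theta B$ in each round, where in the three cases,
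$$B=\frac k{m_*}\sqrt{\log\frac{2n}k},\qquad B=\frac k{m_*}\sqrt{\log\frac1\delta},\qquad B=\frac1{\delta\sqrt{m_*}}.$$
The second case uses $\theta^4\sqrt{\log(G/(\delta\theta))}\lesssim\theta\sqrt{\log(1/\delta)}$.

Choose $m_*$ to be a sufficiently large absolute constant times, respectively,
$$\frac k\epsilon\sqrt{\log\frac{2n}k},\qquad\frac k\epsilon\sqrt{\log\frac1\delta},\qquad n+\frac1{\delta^2\epsilon^2}.$$
The conditions on $m$ in Lemma 5.4 then hold in every round. For a pair that is never exceptional, the values of $|\Delta_{\mathbf y}|$ sum to at most $\epsilon/2$. Its squared distance is therefore multiplied in total by a factor in $[1-\epsilon/2,e^{\epsilon/2}]\subseteq[1-\epsilon,1+\epsilon]$. Together with Eqn. 5.7, this proves the upper bounds in Bounds 2.4, 2.5 and 2.6. ∎
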